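# Exact Posterior Risk of Bayesian Linear Regression for Distribution-valued Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process distribution regression (GPDR), where a scalar outcome depends linearly on a subject-specific distribution on $[0,1]^d$ that is seen only through $m$ repeated measures. Tang, Pramanik, Zhao, Caffo and Datta showed that, with $n$ subjects, the posterior recovers a $\beta$-regular regression function at the minimax rate. They require $\beta>d/2$, strong separability, and $m$ larger than a power of $n$ exceeding four. We determine the worst-case posterior risk of the same procedure, up to constants, for all $n$, $m$ and $\beta>0$. For independent measures and under strong separability, the minimax rate is attained if and only if $m\gtrsim n^{\beta/(2\beta+d)}$. Strong separability excludes continuous distributions, and we also find the exact risk under conditions that admit them. Under strong separability we further obtain the exact risk for every rate of within-subject mixing, and the exact order of the total variation distance to the posterior based on the true distributions. Finally, a conjugate modification of GPDR is minimax with two independent measures per subject, whereas no method is uniformly consistent with one.

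## 1 Introduction

In scalar-on-distribution regression, the outcome of a subject depends on an entire distribution, such as that of the subject's exposure or physical activity. The distribution is latent, and the data contain $m$ draws from it for each of $n$ subjects. A basic design question is how large $m$ has to be.

Póczos et al. (2013) studied this question for estimated densities, and Szabó et al. (2016) for kernel mean embeddings. Tang et al. (2023) proposed GPDR, which averages a Gaussian process (GP) over the observed draws. Their main estimation result, Theorem 2, concerns a Matérn prior of order $\alpha$ and a $\beta$-regular truth. It bounds the $L_2$ posterior risk by a multiple of $n^{-2\min(\alpha,\beta)/(2\alpha+d)}$, assuming strong separability, $\min(\alpha,\beta)>d/2$ and large $m$. In the optimal case $\alpha=\beta$, the requirement is
$$m\gtrsim n^{2+d/\beta+4\beta/(2\beta+d)},$$
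an exponent that always exceeds four. Their Theorem 3 extends the bound to mixing samples. They conjectured that this scaling may be hard to improve unless the error variance or the bandwidth varies with $n$. The best later Bayesian result we know, due to Linero et al. (2026), concerns tempered posteriors with bounded priors. It needs $m$ of order $n^{2\beta/(2\beta+d)}$, up to logarithms.

In this paper we leave the prior and likelihood of GPDR unchanged and prove matching upper and lower bounds. Under strong separability, the worst-case risk for independent measures is of order
$$n^{-2\min(\alpha,\beta)/(2\alpha+d)}+m^{-2}\qquad\text{for all }\alpha,\beta>0.$$
Thus fewer than $\sqrt n$ measures suffice. This is one case of Theorem 1, which also covers continuous covariate distributions. Theorem 2 gives the exact cost of within-subject dependence. Theorem 3 determines when the whole posterior is asymptotically the same as if the distributions had been observed. As an extension, Theorem 4 shows that a corrected likelihood needs only two measures.

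## 2 Method

### 2.1 Review of Gaussian process distribution regression

Let $\mathcal X=[0,1]^d$ and write $Zf=\int f\,dZ$. Subjects are i.i.d., with generative model
$$y_i=Z_if_0+\varepsilon_i,\qquad Z_i\sim\mathcal Z,\qquad x_{ij}\mid Z_i\sim Z_i\quad(j=1,\dots,m).$$
The error $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $Z_i$ and the $x_{ij}$, and $\sigma>0$ is known. We call the measures *independent* if they are independent given $Z_i$.

Let $\widehat Z_i=m^{-1}\sum_j\delta_{x_{ij}}$. GPDR uses the analysis model
$$y_i=\widehat Z_if+\varepsilon_i,\qquad f\sim\Pi=GP(0,K).$$
Here $K$ is the Matérn kernel of order $\alpha>0$, with spectral density $(1+|t|^2)^{-s}$ and $s=\alpha+d/2$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s$ on $\mathcal X$. The posterior is denoted $\Pi(\cdot\mid\mathbb D_n)$. Using $Z_i$ instead of $\widehat Z_i$ gives the *oracle* posterior $\Pi(\cdot\mid\mathbb Z_n)$, where $\mathbb Z_n=(Z_i,y_i)_{i\le n}$.

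### 2.2 The posterior as a quadratic form

Put $\lambda=\sigma^2/n$ and
$$\widehat A(f,g)=\frac1n\sum_i(\widehat Z_if)(\widehat Z_ig)+\lambda\langle f,g\rangle_{\mathcal H}.$$
By conjugacy the posterior is Gaussian. Its mean $\hat f$ and the variance of $\nu f$, for a finite signed measure $\nu$, are given by
$$\widehat A(\hat f,g)=\frac1n\sum_iy_i\widehat Z_ig\quad(g\in\mathcal H),\qquad \operatorname{Var}(\nu f\mid\mathbb D_n)=\lambda\sup_{g\in\mathcal H}\{2\nu g-\widehat A(g,g)\}.\tag{2.1}$$

## 3 Theory

Let $\mu=\mathbb EZ_i$ and $\|g\|_2^2=\int g^2d\mu$. We study the posterior risk
$$R_n=\mathbb E\int\|f-f_0\|_2^2\,d\Pi(f\mid\mathbb D_n).$$
The sampling errors $\widehat Z_i-Z_i$ have two effects. Their fluctuations average out across subjects and cost no more than the noise $\varepsilon_i$. Their covariance attenuates the estimate, and this bias determines how large $m$ must be.

### 3.1 Notations and Assumptions

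The space $H^t$ consists of restrictions to $\mathcal X$ of functions in $H^t(\mathbb R^d)$, and $C^\beta$ is the Hölder space. The truth lies in the ball of $\beta$-regular functions
$$\mathcal F=\{f:\|f\|_{C^\beta}+\|f\|_{H^\beta}\le L\}.$$
For $p\ge0$ let $\|g\|_{-p}=\sup\{\int_{\mathcal X}gv\,dx:\|v\|_{H^p}\le1\}$. This is the $H^{-p}(\mathbb R^d)$ norm of $g$ extended by zero. Write $\Gamma(f,g)=\mathbb E[(Z_if)(Z_ig)]$.

**Definition 1.** The process $\mathcal Z$ *separates with degree* $p\ge0$, written $\mathcal Z\in\mathcal P_p$, if $\mu$ has a density between $1/D$ and $D$, and
$$D^{-1}\|g\|_{-p}^2\le\Gamma(g,g)\le D\|g\|_{-p}^2\quad\text{for all continuous }g.\tag{3.1}$$

For $p=0$ the upper inequality is automatic and the lower one is strong separability. Tang et al. normalize $\mu$ to be uniform and verify strong separability for Dirichlet processes. For $p>0$, (3.1) is a link condition of the kind used in inverse problems (Gugushvili et al., 2020). The next lemma explains why positive degrees are needed.

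**Lemma 1.** (a) If $Z_i$ is almost surely atomless, strong separability fails. (b) For every $p>0$ and large enough $D$, the class $\mathcal P_p$ contains a process of truncated normal distributions.

We fix $D$ larger than a constant depending on $d$ and $p$, so that the classes contain our examples. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,\beta,d,p,D,L,\sigma$. Define
$$\kappa=\min\{m,n^{2p/(2\alpha+2p+d)}\},\qquad w=(\kappa/n)^{1/(2\alpha+d)},\qquad N=w^{-d},\qquad\rho=w^{\min(\alpha,\beta)}.$$
Here $w$ is the effective bandwidth of the posterior and $N$ its effective dimension. When $p=0$, we have $\kappa=1$ and $N=n^{d/(2\alpha+d)}$. All proofs are in the Supplementary Materials.

### 3.2 Random Design

**Theorem 1.** Let $\alpha,\beta>0$ and $p\ge0$, and let the measures be independent. For all $n,m\ge1$,
$$\sup_{\mathcal Z\in\mathcal P_p,\ f_0\in\mathcal F}R_n\ \asymp\ \Big(\frac\kappa n\Big)^{\frac{2\min(\alpha,\beta)}{2\alpha+d}}+\frac{\kappa}{m^{1+\min(1,\beta/p)}},$$
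where $\beta/0=\infty$. If $p=0$ and $\alpha\le\beta$, the same order holds at every fixed pair $(\mathcal Z,f_0)$ with $\mathbb E\operatorname{Var}_{Z_i}(f_0)>0$, with a lower constant depending on the pair.

Take $\alpha=\beta$. No procedure can improve on the rate $n^{-2\beta/(2\beta+2p+d)}$, even if it observes the $Z_i$ (Section S2.4). By Theorem 1, GPDR attains this rate uniformly **if and only if**
$$m\gtrsim n^{\frac{p+\max(p,\beta)}{2\beta+2p+d}}.$$
The exponent is always below one. Under strong separability it is $\beta/(2\beta+d)$. For a Dirichlet process in $\mathcal P_0$, this many measures are necessary at every nonconstant $f_0$.

### 3.3 Dependent samples

Conditionally on $Z_i$, let $\mathsf b_i(k)$ be the absolute regularity ($\beta$-mixing) coefficient of $(x_{ij})_j$ at lag $k$. It is the supremum over $j$ of the total variation distance between the joint law of $(x_{il})_{l\le j}$ and $(x_{il})_{l\ge j+k}$ and the product of their laws.

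Given $1=b_0\ge b_1\ge\dots\ge0$, let $\mathcal P_0(b)$ consist of all sampling laws with $\mathcal Z\in\mathcal P_0$ and $\mathbb E\mathsf b_i(k)\le b_k$ for $k\ge1$. As in Tang et al., stationarity is not assumed. Put
$$B^2=\frac1{m^2}\sum_{k,l=0}^{m-1}\min\{b_k,\ b_l,\ Nb_kb_l\}.$$

**Theorem 2.** For all $\alpha,\beta>0$ and $n,m\ge1$, with constants not depending on $(b_k)$,
$$\sup_{\mathcal P_0(b),\ f_0\in\mathcal F}R_n\asymp n^{-\frac{2\min(\alpha,\beta)}{2\alpha+d}}+B^2.$$

If $\sum_kkb_k<\infty$, then $B$ is of order $1/m$, as for independent measures. Theorem 3 of Tang et al. assumes uniformly summable coefficients. In that case $B^2\le N(\sum_kb_k)^2/m^2$, so $m\gtrsim\sqrt n$ suffices. For $b_k=(1+k)^{-r}$ and $\alpha=\beta\ge d/2$, summation gives the following.

| Decay | Order of $B^2$ | Necessary and sufficient order of $m$ for the rate $n^{-2\beta/(2\beta+d)}$ |
|---|---|---|
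| $r>2$ | $m^{-2}$ | $n^{\beta/(2\beta+d)}$ |
| $1<r<2$ | $\min\{m^{-r},N^{2/r-1}m^{-2}\}$ | $n^{(\beta-d/2+d/r)/(2\beta+d)}$ |
| $0<r<1$ | $\min\{m^{-r},Nm^{-2r}\}$ | $n^{1/(2r)}$ |

### 3.4 Distance to the oracle posterior

Two posteriors with the same risk may still give different credible sets. The next result compares them on all events.

**Theorem 3.** Let $\alpha,\beta>0$, $\mathcal Z\in\mathcal P_0$ and $f_0\in\mathcal F$, and let the measures be independent. For all $n,m\ge1$,
$$\mathbb E\,d_{TV}\{\Pi(\cdot\mid\mathbb D_n),\Pi(\cdot\mid\mathbb Z_n)\}\le C\min\Big\{1,\ \frac{\sqrt n}m+\sqrt{\frac Nm}\Big\}.$$
If $\mathbb E\operatorname{Var}_{Z_i}(f_0)>0$, the reverse inequality holds for all $m$ and all $n\ge n_0$, with a constant and an $n_0$ depending on $(\mathcal Z,f_0)$.

For such pairs the posteriors merge exactly when $m/\max\{\sqrt n,n^{d/(2\alpha+d)}\}\to\infty$. There is therefore a range of $m$ in which GPDR is rate optimal but its posterior stays away from the oracle posterior.

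### 3.5 Related theoretical work

Tang et al. bound the error of each mean embedding by $m^{-1/2}$ and multiply it by an inverse operator of norm up to $n/\sigma^2$. Bachoc et al. (2025) showed that cancellation across subjects improves such bounds, and we use that idea. Their result concerns ridge regression with a Gaussian outer kernel. It contains a term $1/(\lambda m)$, which is of order $n/m$ at the Bayesian value of $\lambda$.

Linero et al. (2026) obtain an additional squared prediction error of order $1/m$. They need no separability. Under strong separability their loss is equivalent to ours, and Theorem 1 replaces $1/m$ by the sharp $1/m^2$ without tempering or truncation.

Attenuation is classical in measurement error models. Xie and Ogden (2026) study it for density covariates. Dang et al. (2026) find that its contribution to prediction risk saturates at $m^{-2}$ in a Gaussian linear model with additive errors. Yan and Yao (2026) give minimax rates for functional covariates observed through point evaluations, which is a different sampling scheme.

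The condition $\min(\alpha,\beta)>d/2$ comes from van der Vaart and van Zanten (2011). We remove it by operator concentration in a regularized norm. This technique is used by Caponnetto and De Vito (2007) and Fischer and Steinwart (2020), and for posteriors in ordinary regression by Rosa (2025). Lower bounds for GP posteriors without covariate error go back to Castillo (2008).

## 4 Proof outline

The lemmas in this section hold in the settings of both Theorems 1 and 2.

### 4.1 The regularized norm

Let $\xi_i=\widehat Z_i-Z_i$, and define
$$\Delta(f,g)=\mathbb E[(\xi_if)(\xi_ig)],\qquad T=\Gamma+\Delta,\qquad A=\mathbb E\widehat A=T+\lambda\langle\cdot,\cdot\rangle_{\mathcal H}.$$
Write $\|g\|_A^2=A(g,g)$, and let $\|\cdot\|_*$ be the dual norm on linear functionals on $\mathcal H$.

**Lemma 2.** For $g\in\mathcal H$,
$$\|g\|_2+w^s\|g\|_{\mathcal H}+N^{-1/2}\|g\|_\infty\le C\sqrt\kappa\,\|g\|_A.\tag{4.1}$$
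For continuous $g$,
$$\kappa T(g,g)\le C(w^{-2p}\|g\|_{-p}^2+\|g\|_2^2).\tag{4.2}$$
Moreover, $\mathbb E\|\widehat Z_i\|_*^2\le CN$.

**Lemma 3.** For $\eta>0$ and $n\ge n_0(\eta)$, the event
$$G_\eta=\{|(\widehat A-A)(f,g)|\le\eta\|f\|_A\|g\|_A\text{ for all }f,g\in\mathcal H\}$$
has probability at least $1-e^{-n^c}$. If $p=0$, the same bound holds for the deviation of $n^{-1}\sum_i\iint f(x)g(x')\,d\pi_i$ from its mean. Here the $\pi_i$ are any i.i.d. symmetric random probability measures on $\mathcal X^2$ whose marginals have mean $\mu$.

We write $G=G_{1/2}$.

### 4.2 Risk Decomposition

Define the attenuation functional $\Delta_0=\Delta(f_0,\cdot)$.

**Lemma 4.** There is a nonrandom $h\in\mathcal H$ with $\|h-f_0\|_\infty+w^s\|h\|_{\mathcal H}\le C\rho$ such that $e=\hat f-h$ satisfies
$$\widehat A(e,\cdot)=-\Delta_0+\zeta,\qquad\kappa\,\mathbb E\|\zeta\|_*^2\le C\rho^2.\tag{4.3}$$
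Furthermore, $R_n\le C(\rho^2+\kappa\|\Delta_0\|_*^2)$.

### 4.3 Controlling the attenuation

**Lemma 5.** (a) On $\mathcal P_0(b)$, we have $|\Delta_0(g)|\le4LB(\|g\|_2+N^{-1/2}\|g\|_\infty)$. Hence $\|\Delta_0\|_*\le CB$.

(b) For independent measures and $p>0$, we have $\|\Delta_0\|_*^2\le Cm^{-1-\min(1,\beta/p)}$.

Lemmas 4 and 5 prove the upper bounds in Theorems 1 and 2, since independence corresponds to $b_1=0$ and $B=1/m$. For the lower bounds, we evaluate (2.1) and (4.3) at suitable test functions (Sections S2.4–S2.6).

## 5 Extension: two measures per subject

For independent measures, attenuation comes from products of a measure with itself. Following the corrected-score principle (Nakamura, 1990), we delete these products. For $m\ge2$, put
$$\ell_i(f)=\frac{\sum_{j\ne k}\{y_i-f(x_{ij})\}\{y_i-f(x_{ik})\}}{m(m-1)},\qquad q_i(f,g)=\frac{\sum_{j\ne k}f(x_{ij})g(x_{ik})}{m(m-1)}.$$
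The form $q_i$ can be indefinite, so we check whether
$$\frac1n\sum_iq_i(g,g)\ge-\frac\lambda2\|g\|_{\mathcal H}^2\quad\text{for all }g\in\mathcal H.\tag{5.1}$$
This is a finite eigenvalue problem on the span of the $K(x_{ij},\cdot)$. If (5.1) holds, define
$$d\widetilde\Pi(f)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_i\ell_i(f)\Big\}\,d\Pi(f).$$
Otherwise set $\widetilde\Pi=\Pi$. This generalized posterior is Gaussian and has no new tuning parameter.

**Theorem 4.** Let $\alpha,\beta>0$ and let the measures be independent. For every $m\ge2$,
$$\sup_{\mathcal Z\in\mathcal P_0,\ f_0\in\mathcal F}\mathbb E\int\|f-f_0\|_2^2\,d\widetilde\Pi(f)\le Cn^{-\frac{2\min(\alpha,\beta)}{2\alpha+d}}.$$
For $m=1$, every estimator or data-dependent distribution has worst-case risk at least $c$, for every $n$.

## 6 Discussion

GPDR needs far fewer repeated measures than its original analysis required. For independent measures, strong separability and $\alpha=\beta\ge d/2$, it is rate optimal once $m\gtrsim n^{\beta/(2\beta+d)}$. It reproduces the oracle posterior once $m/\sqrt n\to\infty$.

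We have not treated dependent measures with $p>0$, or processes that smooth faster than any power, such as Gaussian location families of fixed scale. Our results concern estimation of $f_0$, and do not revisit the empirical-norm bound that Tang et al. prove under weak separability.

# Supplementary Materials

## S1 Examples of separability

**Proof of Lemma 1.** (a) Since $\Gamma(g,g)\le\|g\|_2^2$, the inequality $\|g\|_2^2\le C\Gamma(g,g)$ would extend by density to $L_2(\mu)$. Partition $\mathcal X$ into dyadic cubes $Q$ of equal size, and let $g=\sum_Q\pm1_Q$ with independent fair signs. Averaging over the signs gives $1\le C\,\mathbb E\sum_QZ_i(Q)^2$. For atomless $Z_i$, the right side tends to zero as the partition is refined, by dominated convergence.

(b) Let $\varphi_\tau$ be the $N(0,\tau^2I)$ density and $z(u,\tau)=\int_{\mathcal X}\varphi_\tau(x-u)dx$. Draw $(u,\tau)\in\mathbb R^d\times(0,1)$ with density proportional to $z(u,\tau)^2\tau^{2p-1}$. Let $Z_i$ be $N(u,\tau^2I)$ conditioned on $\mathcal X$, and call this process $\mathcal Z^{(p)}$.

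Its mean density is proportional to $\int_0^1\tau^{2p-1}z(x,\sqrt2\tau)d\tau$, which is bounded above and away from zero on $\mathcal X$. Extending functions by zero,
$$\Gamma(f,g)\propto\int_0^1\tau^{2p-1}\int_{\mathbb R^d}(\varphi_\tau*f)(\varphi_\tau*g)\,du\,d\tau.$$
By Plancherel's identity, this form has Fourier multiplier $\int_0^1\tau^{2p-1}e^{-\tau^2|t|^2}d\tau\asymp(1+|t|^2)^{-p}$. This proves (3.1), and also
$$|\Gamma(f,g)|\le C\|f\|_2\|g\|_{-2p}\quad\text{for }\mathcal Z^{(p)}.\qquad\square\tag{S1}$$

**A family in $\mathcal P_0$.** Let $Q_0=[0,1/4]^d$. For $u\in Q_0$, let $\nu_u$ be a distribution on $\mathcal X\setminus Q_0$ with density at most $8$. Draw $u$ uniformly from $\mathcal X$ and set
$$Z_u=\delta_u\quad(u\notin Q_0),\qquad Z_u=\tfrac12(\delta_u+\nu_u)\quad(u\in Q_0).\tag{S2}$$
The mean density lies in $[1/2,2]$. For $u\in Q_0$, we have $g(u)=2Z_ug-\nu_ug$, so $g(u)^2\le8(Z_ug)^2+16\int_{\mathcal X\setminus Q_0}g^2dx$. Integration gives $\int g^2dx\le8\Gamma(g,g)$. Thus the process belongs to $\mathcal P_0$ when $D\ge8$.

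## S2 Proofs

### S2.1 Definitions and standard results

The definitions of $\kappa$ and $w$ give
$$\kappa\lambda=\sigma^2w^{2s},\qquad N\kappa/n=w^{2\alpha},\qquad\kappa\le w^{-2p},\qquad w\le n^{-1/(2s+2p)}.$$
The third relation is an equality unless $p>0$ and $\kappa=m$.

By Jensen's inequality, $T(g,g)\le\|g\|_2^2$. For independent measures,
$$m\Delta(f,g)=\mathbb E\operatorname{Cov}_{Z_i}(f,g)=\int fg\,d\mu-\Gamma(f,g),\qquad T(g,g)\ge\|g\|_2^2/m.\tag{S3}$$

Below, $a>0$ is a constant small enough that the functions constructed lie in $\mathcal F$. We write $x^{(1)}$ for the first coordinate of $x$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to one on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. We use four standard results.

**(F1) Wavelets** (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). Sufficiently regular wavelets on $\mathcal X$ give nested spaces $V_j$, $j\ge j_0$, of dimension $2^{jd}$. For $0\le t\le s+p$, their $L_2(dx)$-orthogonal projections $P_j$ satisfy
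$$\|g-P_jg\|_2\le C2^{-jt}\|g\|_{H^t},\qquad\|g-P_jg\|_\infty\le C2^{-j\beta}\|g\|_{C^\beta},$$
and $\|v\|_{H^t}\le C2^{jt}\|v\|_2$ for $v\in V_j$. By duality,
$$\|g-P_jg\|_{-p}\le C2^{-jp}\|g-P_jg\|_2,\qquad\|P_jg\|_2\le C2^{jp}\|g\|_{-p}.$$
By telescoping, $\|P_jf_0\|_{H^t}\le C2^{j(t-\gamma)}$ for $f_0\in\mathcal F$, whenever $0<\gamma\le\beta$ and $\gamma<t$.

**(F2) Interpolation and products** (Runst and Sickel, 1996). With $\theta=\alpha/s$,
$$\|g\|_\infty\le C\|g\|_2^\theta\|g\|_{\mathcal H}^{1-\theta},\qquad\|uv\|_{H^p}\le C(\|u\|_{H^p}\|v\|_\infty+\|u\|_\infty\|v\|_{H^p}).$$
These pass from $\mathbb R^d$ to the cube through Stein's extension operator.

**(F3) Operator Bernstein inequality** (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert space). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t>\|V\|^{1/2}+U/3$,
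$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).$$

**(F4) A lower moment bound.** Independent centered random vectors in a Hilbert space satisfy
$$\mathbb E\Big\|\sum_{i\le k}Y_i\Big\|\ge ck^{-1/2}\sum_{i\le k}\mathbb E\|Y_i\|.$$
This follows from symmetrization, the Kahane–Khintchine inequality and Cauchy–Schwarz.

### S2.2 The regularized norm

**Proof of Lemma 2.** The bound on $w^s\|g\|_{\mathcal H}$ follows from $\kappa\lambda=\sigma^2w^{2s}$. By (F1) with $2^{-j}\asymp w$,
$$\|g\|_2\le C(w^{-p}\|g\|_{-p}+w^s\|g\|_{\mathcal H}).$$
Together with (3.1), this bounds $\|g\|_2$ when $\kappa=w^{-2p}$. Otherwise $p>0$ and $\kappa=m$, and (S3) applies. By (F2),
$$N^{-1/2}\|g\|_\infty\le C\|g\|_2^\theta(w^s\|g\|_{\mathcal H})^{1-\theta},\tag{S4}$$
which completes (4.1). Inequality (4.2) follows from (3.1), $\kappa\le w^{-2p}$ and $\kappa\Delta(g,g)\le\|g\|_2^2$.

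By (4.1), every probability measure has squared dual norm at most $CN\kappa$. This proves the last claim for $p=0$.

For $p>0$, conditional independence gives $\mathbb E\|\xi_i\|_*^2\le CN\kappa/m\le CN$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$ on $\mathcal H$. If $P_jg=0$, then (F1) gives $\Gamma(g,g)\le C2^{-2j(s+p)}\|g\|_{\mathcal H}^2$. The min–max principle yields $\gamma_k\le Ck^{-2(s+p)/d}$. Since $A\succeq\Gamma+\lambda\langle\cdot,\cdot\rangle_{\mathcal H}$,
$$\mathbb E\|Z_i\|_*^2\le\sum_k\frac{\gamma_k}{\gamma_k+\lambda}\le Cn^{d/(2s+2p)}\le CN.\qquad\square$$

**Proof of Lemma 3.** Identify forms with operators on $(\mathcal H,\|\cdot\|_A)$. The operators $X_i=\widehat Z_i\otimes\widehat Z_i$ satisfy
$$\|X_i\|\le CN\kappa,\qquad\mathbb EX_i^2\preceq CN\kappa\,T.\tag{S5}$$
Also $\operatorname{tr}T\le CN$ and $c\le\|T\|\le1$, where the lower bound follows by testing on the constant function. Applied to $X_i-\mathbb EX_i$, (F3) bounds the failure probability by $CN\exp(-c_\eta w^{-2\alpha})$ for large $n$. This suffices because $N\le n$ and $w^{-2\alpha}\ge n^{\alpha/(s+p)}$.

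Now let $p=0$ and let $X_i$ be the form defined by $\pi_i$. By (4.1) and Jensen's inequality,
$$\|X_i\|\le CN,\qquad\mathbb E\|X_ig\|_A^2\le CN\|g\|_2^2\le CN\,T(g,g).$$
Thus (S5) holds again. $\square$

### S2.3 Upper bounds

**Proof of Lemma 4.** Take $h=P_jf_0$ with $2^{-j}\asymp w$. By (F1),
$$\|h-f_0\|_\infty+w^{-p}\|h-f_0\|_{-p}+w^s\|h\|_{\mathcal H}\le C\rho.$$
By (2.1),
$$\widehat A(e,g)=\frac1n\sum_i(y_i-\widehat Z_ih)\widehat Z_ig-\lambda\langle h,g\rangle_{\mathcal H}.$$
Each summand has mean $\Gamma(f_0,g)-T(h,g)=T(f_0-h,g)-\Delta_0(g)$. Hence $\zeta$ is the sum of three functionals:

- The centered average has expected squared dual norm at most $Cn^{-1}\mathbb E\|\widehat Z_i\|_*^2\le Cw^{2\alpha}/\kappa$. Here we use boundedness of $f_0$ and $h$, and independence of $\varepsilon_i$.
- The functional $T(f_0-h,\cdot)$ has squared dual norm at most $T(f_0-h,f_0-h)\le C\rho^2/\kappa$, by (4.2).
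- The functional $-\lambda\langle h,\cdot\rangle_{\mathcal H}$ has squared dual norm at most $\lambda\|h\|_{\mathcal H}^2\le C\rho^2/\kappa$.

This proves (4.3). Next,
$$R_n=\mathbb E\|\hat f-f_0\|_2^2+\mathbb E\int\operatorname{Var}(f(x)\mid\mathbb D_n)\,d\mu(x).$$
On $G$, we have $\|e\|_A\le2(\|\Delta_0\|_*+\|\zeta\|_*)$, and the variance is at most $2\lambda\|\delta_x\|_*^2\le Cw^{2\alpha}$. By (4.1), the event $G$ contributes at most $C(\rho^2+\kappa\|\Delta_0\|_*^2)$.

On every sample, $\widehat A(g,g)\ge\lambda\|g\|_{\mathcal H}^2$. Therefore $\|\hat f\|_\infty\le C\sum_i|y_i|$, and the variance is bounded. By Cauchy–Schwarz, $G^c$ contributes at most $Cn^2\mathbb P(G^c)^{1/2}\le C/n\le C\rho^2$. Enlarging $C$ covers $n<n_0$. $\square$

**Proof of Lemma 5.** (a) The argument is a version of Viennet's (1997) covariance inequality. Let
$$r_{jl}(x)=\mathbb E[f_0(x_{ij})-Z_if_0\mid x_{il}=x].$$
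Then $|r_{jl}|\le2L$, and
$$\int r_{jl}g\,d\mu=\mathbb E\operatorname{Cov}\{f_0(x_{ij}),g(x_{il})\mid Z_i\}.$$
The right side is at most $2Lb_{|j-l|}\|g\|_\infty$ in absolute value. Taking $g=\operatorname{sign}r_{jl}$ gives $\int|r_{jl}|d\mu\le2Lb_{|j-l|}$.

Put $r_k=m^{-1}\sum_{|j-l|=k}r_{jl}$. Then
$$\Delta_0(g)=\frac1m\sum_{k=0}^{m-1}\int r_kg\,d\mu,\qquad|r_k|\le4L,\qquad\int|r_k|\,d\mu\le4Lb_k.$$
Let $I=\{k<m:Nb_k\ge1\}$. The definition of $B$ gives
$$\Big\|\sum_{k\in I}r_k\Big\|_2^2\le16L^2\sum_{k,l\in I}\min(b_k,b_l)\le16L^2m^2B^2,\qquad\sum_{k<m,\,k\notin I}b_k\le\frac{mB}{\sqrt N}.$$
Use Cauchy–Schwarz for the indices in $I$ and the $L_1$ bound for the others.

(b) Let $\mu'$ be the density of $\mu$. Since $|\int g\mu'dx|\le\Gamma(g,g)^{1/2}\le\sqrt D\|g\|_{-p}$, duality gives $\|\mu'\|_{H^p}\le\sqrt D$. By (F2) and (3.1),
$$\Big|\int vg\,d\mu\Big|\le C(\|v\|_{H^p}+\|v\|_\infty)\|g\|_A.$$
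Also $|\Gamma(f_0,g)|\le L\|g\|_A$. If $\beta\ge p$, take $v=f_0$ and use (S3) to get $m\|\Delta_0\|_*\le C$.

If $\beta<p$, take $v=P_jf_0$ with $2^{jp}\asymp\sqrt m$. Bound the remainder $f_0-v$ using $\|g\|_2\le\sqrt m\|g\|_A$. This gives
$$m\|\Delta_0\|_*\le C(2^{j(p-\beta)}+2^{-j\beta}\sqrt m)\le Cm^{1/2-\beta/(2p)}.\qquad\square$$

### S2.4 Lower bounds valid for every process

**Posterior spread.** Take a smooth $\psi$ supported in $(-1/4,1/4)^d$, with $\psi(0)=1$ and vanishing moments up to order $\lceil p\rceil$. For $x\in[1/4,3/4]^d$, let $g=\psi((\cdot-x)/w)$. Fourier scaling gives
$$w^{-p}\|g\|_{-p}+\|g\|_2+w^s\|g\|_{\mathcal H}\le Cw^{d/2}.$$
Thus $\kappa\|g\|_A^2\le Cw^d$ by (4.2). Insert $g/\|g\|_A^2$ in the supremum in (2.1) and take expectations. The expected posterior variance at $x$ is then at least $\lambda/\|g\|_A^2$. Consequently, for every admissible law and every $f_0$,
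$$R_n\ge cw^{2\alpha}.\tag{S6}$$
The rates in Theorems 1 and 2 are at most $2$, so (S6) proves their lower bounds for bounded $n$. Through Section S2.6 we therefore assume that $n$ is large.

**Oscillating functions.** Fix a nonzero smooth $\phi$ supported inside $\mathcal X$, with $|\phi|\le1$, symmetric about $x^{(1)}=1/2$. For $M\ge1$, put
$$\psi_M(x)=\phi(x)\cos\{M(x^{(1)}-\tfrac12)\}.$$
Then $\|\psi_M\|_2\asymp1$, $\|\psi_M\|_{C^\beta}\le CM^\beta$, and $\|\psi_M\|_{H^t(\mathbb R^d)}\le C_tM^t$ for every real $t$.

Let $f_0=aM^{-\beta}\psi_M$. The functional $n^{-1}\sum_iy_i\widehat Z_i$ has mean $\Gamma(f_0,\cdot)$, whose dual norm is at most $CM^{-\beta-p}$. Its variance in the dual norm is at most $CN/n$. By (2.1), Lemma 3 and Markov's inequality, with probability at least $1/2$,
$$\sqrt\kappa\|\hat f\|_A\le C(w^\alpha+\sqrt\kappa M^{-\beta-p}).$$
By (4.1),
$$\Big|\int\hat f\psi_Mdx\Big|\le C\min\{\|\hat f\|_2,M^{-s}\|\hat f\|_{\mathcal H}\}\le C\min\{1,(Mw)^{-s}\}\sqrt\kappa\|\hat f\|_A.$$
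In contrast, $\int f_0\psi_Mdx\ge cM^{-\beta}$. Hence, on the same event,
$$\|\hat f-f_0\|_2\ge M^{-\beta}\big[c-C\sqrt\kappa M^{-p}\min\{1,(Mw)^{-s}\}\big]-Cw^\alpha.$$
For a large constant $J$, the bracket is at least $c/2$ when $M=J/w$. The same is true when $p>0$ and $M=J\kappa^{1/(2p)}$. Using (S6) to absorb $w^\alpha$, we obtain
$$\sup_{f_0\in\mathcal F}R_n\ge c\rho^2,\qquad\sup_{f_0\in\mathcal F}R_n\ge c\kappa^{-\beta/p}\ge c\kappa m^{-1-\beta/p}\quad(p>0).\tag{S7}$$
This proves Theorem 1 when $\beta\le p$.

**The minimax benchmark.** Let $v=n^{-1/(2\beta+2p+d)}$. Consider the functions $av^\beta\sum_k\pm\psi((\cdot-x_k)/v)$, with of order $v^{-d}$ disjoint bumps inside $\mathcal X$. Even when the $Z_i$ are observed, changing one sign has Kullback–Leibler divergence at most $Cnv^{2\beta+2p+d}=C$. Assouad's lemma gives the lower bound $cv^{2\beta}$ quoted in Section 3.2.

### S2.5 Lower bound under strong separability

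**Lemma 6.** On $\mathcal P_0(b)$, if $\|\Delta_0\|_*\ge c_1B$, then $\sqrt{R_n}+\rho\ge cB$, with $c$ also depending on $c_1$.

*Proof.* We may assume $B\ge J\rho$ for a large constant $J$. With probability at least $1/2$, the event $G$ holds and $\|\zeta\|_*\le C\rho$. Then (4.3) gives
$$\tfrac32\|e\|_A\ge\|\Delta_0\|_*-\|\zeta\|_*\ge c_1B/2.$$
For large $J$, it follows that $\|\zeta\|_*\le\|e\|_A/4$. Evaluate (4.3) at $e$ and apply Lemma 5(a), (4.1) and (S4):
$$\tfrac14\|e\|_A^2\le|\Delta_0(e)|\le CB\|e\|_2^\theta\|e\|_A^{1-\theta}.$$
Thus $\|e\|_2\ge c_2B$, with $c_2$ independent of $J$. Enlarging $J$ gives $\|\hat f-f_0\|_2\ge c_2B/2$. $\square$

**Proof of the lower bound in Theorem 2.** By (S7) and Lemma 6, it suffices to construct a law with $\|\Delta_0\|_*\ge cB$. All sums below run over $0,\dots,m-1$.

Use (S2), with $\nu_u$ uniform on $\{x\in\mathcal X:x^{(1)}\ge7/8\}$. Put
$$Q_k=[0,b_k^{1/d}/4]^d,\qquad\tau(u)=\sum_k1_{Q_k}(u).$$
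For $u\in Q_0$, let the measures be constant on consecutive blocks of length $\tau(u)$, with i.i.d. block values drawn from $Z_u$. For other $u$, the measures are deterministic given $Z_u$. The coefficient $\mathsf b_i(k)$ vanishes unless $\tau(u)>k$, an event of probability at most $b_k$. The law therefore belongs to $\mathcal P_0(b)$.

Take $f_0=a\chi$. Suppose $g\ge0$ vanishes on the support of $\nu_u$. Then $\operatorname{Cov}_{Z_u}(f_0,g)=ag(u)/4$ for $u\in Q_0$. At least $\lfloor m/\tau\rfloor\tau^2\ge m\tau/2$ ordered pairs of indices share a block, so
$$\Delta_0(g)\ge\frac a{8m}\sum_l\int_{Q_l}g\,dx.\tag{S8}$$

Put $a_k=\min(1,Nb_k)$ and $v_k=\max(b_k,1/N)$, and choose
$$g=\sum_ka_k\,\chi(\cdot/v_k^{1/d}).$$
For $k\le l$, we have $a_ka_lv_l=a_kb_l=\min\{b_k,b_l,Nb_kb_l\}$, and the $k$th bump equals one on $Q_l$. Therefore (S8) gives $\Delta_0(g)\ge cmB^2$. The volumes of the supports give
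$$\|g\|_2^2\le C\sum_{k\le l}a_ka_lv_l\le Cm^2B^2.$$
Since $v_k\ge1/N$ and $s>d/2$, each bump satisfies $\sqrt\lambda\|\chi(\cdot/v_k^{1/d})\|_{\mathcal H}\le C\sqrt\lambda\,v_k^{1/2-s/d}\le CN^{-1/2}$. Hence
$$\lambda\|g\|_{\mathcal H}^2\le\frac CN\Big(\sum_ka_k\Big)^2\le C\sum_{k\le l}a_ka_lv_l\le Cm^2B^2.$$
Thus $\|g\|_A\le CmB$ and $\|\Delta_0\|_*\ge cB$. $\square$

Taking $b_1=0$ proves the worst-case statement of Theorem 1 for $p=0$. For a fixed pair, $m\Delta_0(h)\to\mathbb E\operatorname{Var}_{Z_i}(f_0)>0$ as $n\to\infty$, while $\|h\|_A\le C$. Lemma 6 and (S6) then give the second statement, because $\rho=w^\alpha$ when $\alpha\le\beta$.

### S2.6 Lower bound for $0<p<\beta$

Let $t(x)=x^{(1)}-1/2$ and $f_0=at$. Put $M=\max\{M_0,\eta\kappa^{1/(2p)}\}$, where $M_0$ is a large constant and $\eta\in(0,1/2)$ will be small. The constants $c,C$ below do not depend on $\eta$.

Since $t\psi_M$ is odd about $x^{(1)}=1/2$, the function $1+M^{-p}t\psi_M$ is a probability density. Its values lie in $[1/2,3/2]$, and its $H^p$ norm is bounded uniformly in $M$. Call its distribution $Z^*$. Let $Z_i=Z^*$ with probability $1/2$, and otherwise draw $Z_i$ from $\mathcal Z^{(p)}$. This process belongs to $\mathcal P_p$.

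By reflection symmetry, $\mathcal Z^{(p)}$ contributes zero to $\mathbb E\operatorname{Cov}_{Z_i}(f_0,\psi_M)$. By (S3) and the Riemann–Lebesgue lemma, for large $M_0$,
$$\Delta_0(\psi_M)=\frac{aM^{-p}}{2m}\Big\{\int t^2\psi_M^2-\int t^2\psi_M\int\psi_M\Big\}\ge\frac{cM^{-p}}m.$$
Using (S1), $|Z^*\psi_M|=|\int\psi_M|\le CM^{-2p}$ and $1/m\le CM^{-2p}$, we get
$$|T(g,\psi_M)|\le CM^{-2p}\|g\|_2.$$
Because $\kappa^{1/(2p)}\le n^{1/(2s+2p)}$, we also have
$$\sqrt\lambda\|\psi_M\|_{\mathcal H}\le C(n^{-1/2}+\eta^{s+p})M^{-p}.$$
In particular, $\|\psi_M\|_A\le CM^{-p}$.

By (S7), we may assume $\rho\le\eta^{p+1}\sqrt\kappa/m$. With probability at least $1/2$, the event $G_\eta$ holds and $\|\zeta\|_*\le C\eta/m$. On this event, Lemma 5(b) gives $\|e\|_A\le C/m$. Evaluate (4.3) at $\psi_M$, writing $\widehat A=T+\lambda\langle\cdot,\cdot\rangle_{\mathcal H}+(\widehat A-A)$:
$$\frac{cM^{-p}}m\le CM^{-2p}\|e\|_2+C(\eta+\eta^{s+p}+n^{-1/2})\frac{M^{-p}}m.$$
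For small $\eta$ and large $n$, this yields $\|e\|_2\ge cM^p/m\ge c\eta^p\sqrt\kappa/m$. Finally,
$$\|\hat f-f_0\|_2\ge\|e\|_2-C\rho\ge(c-C\eta)\eta^p\sqrt\kappa/m.$$
Fixing $\eta$ small enough completes the proof of Theorem 1. $\square$

### S2.7 Distance to the oracle posterior (Theorem 3)

Let $A^o$ and $f^o$ be the oracle versions of $\widehat A$ and $\hat f$. Write $\mathbb E^o$ for expectation given $\mathbb Z_n$. By Lemma 3 and strong separability, there is a $\mathbb Z_n$-measurable event $G^o$, of probability at least $1-2e^{-n^c}$ for large $n$, on which
$$cA\preceq A^o\preceq CA,\qquad\frac1n\sum_iZ_i(g^2)\le C\|g\|_A^2\quad(g\in\mathcal H).\tag{S9}$$
Put $\hat\varepsilon_i=y_i-Z_if^o$. Subtracting the two normal equations gives
$$\widehat A(\hat f-f^o,\cdot)=\bar U:=\frac1n\sum_iU_i,\qquad U_i=\hat\varepsilon_i\xi_i-(\xi_if^o)\widehat Z_i.\tag{S10}$$
Given $\mathbb Z_n$, the $U_i$ are independent, and
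$$\mathbb E^oU_i(g)=-\frac1m\operatorname{Cov}_{Z_i}(f^o,g),\qquad\mathbb E^o\|U_i\|_*^2\le\frac{CN}m\{\hat\varepsilon_i^2+Z_i((f^o)^2)\}.$$
The oracle normal equation shows that both $n^{-1}\sum_i\hat\varepsilon_i^2$ and $A^o(f^o,f^o)$ are at most $n^{-1}\sum_iy_i^2$. With (S9), this gives
$$\mathbb E[\|\bar U\|_*^21_{G^o}]\le C\omega^2,\qquad\omega=\frac1m+\sqrt{\frac N{nm}}.\tag{S11}$$

**Upper bound.** Let $t_j$ be the eigenvalues of $A^o$ relative to $\widehat A$. Only finitely many differ from one. The Kullback–Leibler divergence between the two Gaussian posteriors satisfies
$$2\,\mathrm{KL}=\sum_j(t_j-1-\log t_j)+\lambda^{-1}A^o(\hat f-f^o,\hat f-f^o).$$
Since $t-1-\log t\le(t-1)^2/t$, on $G\cap G^o$ we have
$$\mathrm{KL}\le C(\|\widehat A-A^o\|_{HS}^2+n\|\bar U\|_*^2),$$
with the Hilbert–Schmidt norm taken on $(\mathcal H,\|\cdot\|_A)$.

The operator $\widehat A-A^o$ is an average of $n$ i.i.d. terms, each of Hilbert–Schmidt norm at most $C\sqrt N\|\xi_i\|_*$. Their mean $\Delta$ is positive, with norm at most $C/m$ and trace at most $CN/m$. Therefore
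$$\mathbb E\|\widehat A-A^o\|_{HS}^2\le C\Big(\frac N{m^2}+\frac{N^2}{nm}\Big)\le\frac{CN}m.$$
By (S11) and Pinsker's inequality, $G\cap G^o$ contributes at most $C\sqrt n\,\omega$ to the expected distance.

On every sample, the comparisons in (S9) and those between $\widehat A$ and $A$ hold with constants polynomial in $n$. The same calculation thus gives $\mathbb E\,\mathrm{KL}\le Cn^C/m$. By Pinsker's inequality and Cauchy–Schwarz, the complement of $G\cap G^o$ contributes at most $C/\sqrt m$. This proves the upper bound.

**Lower bound.** Constants may now depend on $(\mathcal Z,f_0)$. The proof of (4.3), with $Z_i$ in place of $\widehat Z_i$, has no attenuation term and gives $\|f^o-h\|_A=O_P(\rho)$. By (S9),
$$\frac1n\sum_iZ_i((f^o-f_0)^2)\to0\quad\text{in probability}.\tag{S12}$$
Hence $n^{-1}\sum_i\operatorname{Var}_{Z_i}(f^o)\to\mathbb E\operatorname{Var}_{Z_i}(f_0)>0$ in probability. Testing at $g=f^o$ shows that, with probability tending to one,
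$$\mathbb E^o\|\bar U\|_*\ge\|\mathbb E^o\bar U\|_*\ge c/m.$$

Since $Z_i$ is not almost surely a point mass, there is $\eta>0$ such that
$$Z_i^{\otimes2}\{|x-x'|_\infty>\eta\}\ge\eta\tag{S13}$$
with positive probability. If $|x-x'|_\infty>w$, testing at $\chi((\cdot-x)/w)$ gives $\|\delta_x-\delta_{x'}\|_*\ge c\sqrt N$. For large $n$, (S13) therefore implies $\int\|\delta_x-Z_i\|_*\,dZ_i(x)\ge c\sqrt N$. By (F4), it also implies $\mathbb E^o\|\xi_i\|_*\ge c\sqrt{N/m}$.

Consider the subjects satisfying (S13), $|\varepsilon_i|\ge J+1$ and $Z_i((f^o-f_0)^2)\le1$. For each of them,
$$\mathbb E^o\|U_i-\mathbb E^oU_i\|_*\ge(cJ-C)\sqrt{N/m}.$$
Fix $J$ so that $cJ-C\ge1$. By the law of large numbers and (S12), a fixed positive fraction of subjects qualifies, with probability tending to one. Then (F4) gives
$$2\,\mathbb E^o\|\bar U\|_*\ge\mathbb E^o\|\bar U-\mathbb E^o\bar U\|_*\ge c\sqrt{N/(nm)}.$$
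These limits are uniform in $m$. Indeed, $f^o$ does not depend on $m$, and $\|g\|_A^2\asymp\|g\|_2^2+\lambda\|g\|_{\mathcal H}^2$.

We have shown that $\mathbb E[\|\bar U\|_*1_{G^o}]\ge c\omega$. By (S11), the Paley–Zygmund inequality and Lemma 3, the event $G\cap G^o\cap\{\|\bar U\|_*\ge c\omega/2\}$ has probability bounded away from zero.

On this event, consider $f\mapsto\bar Uf$, which is integration against a finite signed measure. By (2.1) and (S10), its two posterior laws are normal. Their means differ by at least $c\|\bar U\|_*^2$, and their variances are at most $C\lambda\|\bar U\|_*^2$. The half-line ending midway between the means gives $d_{TV}\ge c\min\{1,\sqrt n\,\omega\}$. $\square$

### S2.8 Two measures and one measure (Theorem 4)

Let $\bar q=n^{-1}\sum_iq_i$ and $\widetilde A=\bar q+\lambda\langle\cdot,\cdot\rangle_{\mathcal H}$. We have $\mathbb Eq_i=\Gamma$, and $T\preceq C\Gamma$ by strong separability. By Lemma 3, for large $n$ and with probability at least $1-e^{-n^c}$,
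$$\bar q(g,g)\ge(1-C\eta)\Gamma(g,g)-\eta\lambda\|g\|_{\mathcal H}^2\quad\text{for all }g.$$
For small fixed $\eta$, this implies both (5.1) and $\widetilde A\succeq cA$.

Whenever (5.1) holds, completing the square shows that $\widetilde\Pi$ is given by (2.1) with $\widetilde A$ in place of $\widehat A$. Its mean $\tilde f$ satisfies
$$\widetilde A(\tilde f-h,\cdot)=\frac1n\sum_i\{y_i\widehat Z_i-q_i(h,\cdot)\}-\lambda\langle h,\cdot\rangle_{\mathcal H}.$$
The summands have mean $\Gamma(f_0-h,\cdot)$ and dual norm at most $C\sqrt N(1+|y_i|)$. The right side therefore has expected squared dual norm at most $C\rho^2$. As in Lemma 4, the good event contributes at most $C\rho^2$ to the risk.

On its complement, either $\widetilde\Pi=\Pi$ or $\widetilde A(g,g)\ge\lambda\|g\|_{\mathcal H}^2/2$. In both cases, the bound used for $G^c$ in Lemma 4 applies. This proves the first claim.

For $m=1$, define the subsets $S_+=\{x^{(1)}\ge7/8\}$ and $S_-=\{1/2\le x^{(1)}\le5/8\}$ of $\mathcal X$. Choose a smooth $f_*$ equal to $0$ on $Q_0$ and to $\pm1$ on $S_\pm$. Choose a nonzero smooth $v$ supported inside $Q_0$, with $|v|\le1$ and $\int v\,dx=0$.

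Consider two models with regression functions $f_\pm=a(f_*\pm v)$ and processes of the form (S2), where
$$\nu_u^\pm=\frac{1\mp v(u)}2\operatorname{Unif}(S_+)+\frac{1\pm v(u)}2\operatorname{Unif}(S_-).$$
Subjects with $u\notin Q_0$ have the same law in both models. For $u\in Q_0$, we have $Z_uf_\pm=0$, so the outcome is pure noise. Since $\int v\,dx=0$, the single measure of such a subject has, after averaging over $u$, the law
$$\tfrac12\operatorname{Unif}(Q_0)+\tfrac14\operatorname{Unif}(S_+)+\tfrac14\operatorname{Unif}(S_-)$$
in both models. Thus the two models have the same data law and the same $\mu$. By the parallelogram identity, every procedure has risk at least $a^2\|v\|_2^2>0$ in one of them. $\square$
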